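\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\x}{\bm x}
\newcommand{\A}{\bm A}
\newcommand{\B}{\bm B}
\newcommand{\HH}{\bm H}
\newcommand{\I}{\bm I}
\newcommand{\T}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Projection onto quadratic hypersurfaces\\ at a cost independent of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the arithmetic cost of projecting a point onto an arbitrary quadric of $\R^n$, given in arbitrary coordinates. A deterministic algorithm approximates an exact projection, with an error of at most $\eps$ times the distance to the quadric, in $O(n^\theta+n\log^3 n\,\log\log(1/\eps))$ operations. Here $\theta$ is any number above the exponent $\omega$ of matrix multiplication. The bound involves no condition number, spectral gap or magnitude of the data, and no eigendecomposition is computed. With one exact square root, the output lies exactly on the quadric. We also prove that the exponent $\omega$ and the order $\log\log(1/\eps)$ cannot be lowered.
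\end{abstract}

\section{Introduction}

The subject of this paper is the number of operations needed to find a point of a quadric that is nearest to a given point. This task is an inner step of splitting methods for power dispatch~\cite{VAP} and of second-order Polyak methods~\cite{SP2}. It is then solved many times, on data over which the user has little control.

Van Hoorebeeck, Absil and Papavasiliou~\cite[Proposition~2.20 and Algorithm~2]{VAP} treat non-cylindrical central quadrics. They prove that a projection comes either from the only root of a scalar function on a known interval, or from a list of at most $n$ explicit points, and they reach the root by Newton's method. Their procedure starts from an exact eigendecomposition, which they identify as its bottleneck. Nor is the number of Newton steps bounded. For the unit circle and a point at a large distance $R$ from its centre, the equation is $R^2/(1+\mu)^2=1$. A Newton step multiplies $1+\mu$ by less than $3/2$, so $\Omega(\log R)$ steps are needed from $\mu=0$.

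The characterization of the solutions is known in greater generality, through the work of Mor\'e on generalized trust-region problems~\cite{More}. The available algorithms, however, leave a dependence on the data or on an eigensolver. Adachi and Nakatsukasa~\cite{AN} reduce the problem to one generalized eigenpair. First-order methods~\cite{WK,WLK} exploit sparsity, at a cost that grows with regularity parameters of the instance. For a sphere constraint, Ye~\cite{Ye} combines bisection with Newton's method and needs $O(\log\log(R/\eps))$ iterations, where $R$ depends on the data. Real algebraic geometry gives data-independent bounds for describing solutions of a few quadratic equations symbolically~\cite{GP}, and doubly logarithmic bounds for approximating solutions in a given ball~\cite{Ren92}, but with unspecified exponents.

Fast approximate eigensolvers do not remove this dependence. Pan and Chen~\cite{PC}, whose bound is the closest in form to ours, approximate the eigenvalues of a matrix $\B$ within $\eps\norm{\B}$ in $O(n^3+n\log^2n\,\log\log(1/\eps))$ operations. Sobczyk~\cite{Sob} diagonalizes a symmetric matrix, up to a small backward error, in nearly matrix multiplication time. But an arbitrarily small change of $\B$ can turn the shortest axis of an ellipsoid through a right angle, or make a quadric empty. No tolerance fixed in advance is therefore sufficient.

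We strengthen the result of~\cite{VAP} in two stages. In Section~\ref{sec:known}, we construct a starting point from which $\lceil\log_2\log_2(1/\eps)\rceil$ Newton steps always suffice. In Section~\ref{sec:unknown}, we dispense with the eigendecomposition. This gives the main result, Theorem~\ref{thm:main}: for every quadric, including cones, cylinders and paraboloids, an exact projection is approximated with relative error $\eps$ in
\[
O\big(n^\theta+n\log^3 n\,\log\log(1/\eps)\big)
\]
operations, for any fixed $\theta>\omega$. We know of no earlier data-independent bound for this task that is even cubic in $n$. Section~\ref{sec:lower} proves the lower bounds $\Omega(n^\omega)$ and $\Omega(\log\log(1/\eps))$.

The main new ingredient is a polynomial that is close to $1$ at the extreme eigenvalue and close to $0$ at all the others. It is built in nearly quadratic time, however tightly the eigenvalues cluster. The tools around it are classical. Rational filters are standard in eigenvalue computations~\cite{Pol}, the iteration that sharpens ours is McWeeny's~\cite{McW}, and estimating roots by ratios of coefficients belongs to the theory of Graeffe's method~\cite{Ost}. Working with a Newton basin of fixed relative width is an idea found in~\cite{Ye}. The lower bound in $n$ rests on a theorem of Andrews~\cite{And}, and the one in $\eps$ is of the kind known for polynomial roots~\cite{Ren87}.

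\section{Projection onto a quadric with known spectrum}\label{sec:known}

\subsection{Problem formulation}\label{sub:model}

Let $n\ge2$, let $\B\in\R^{n\times n}$ be symmetric, and let $\bm b,\x^0\in\R^n$ and $c\in\R$. With $\Psi(\x)=\x\T\B\x+2\bm b\T\x+c$, the problem reads
\begin{equation}\label{eq:P}
\min_{\x\in\R^n}\ \norm{\x-\x^0}\qquad\text{s.t.}\quad \x\in\Q:=\Psi^{-1}(0),
\end{equation}
where the norm is Euclidean. Nothing is assumed about $\Q$, which may be empty. The accuracy is $\eps=2^{-p}$, specified by an integer $p\ge2$, so that $\log p$ has the order of $\log\log(1/\eps)$.

\begin{definition}
A point $\hat\x$ is an \emph{$\eps$-projection} if $\norm{\hat\x-\x^*}\le\eps\norm{\x^*-\x^0}$ for some optimal solution $\x^*$ of~\eqref{eq:P}.
\end{definition}

Algorithms work with exact real numbers and have rational constants. An \emph{operation} is an addition, subtraction, multiplication, division, comparison, or \emph{rough root}
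\[
y\mapsto 2^{\lfloor(\log_2y)/k\rfloor},\qquad y>0,\quad k\in\{2,3\}.
\]
A rough root only reads the binary exponent of $y$. Our upper bounds use nothing more than that it is within a factor $2$ of $y^{1/k}$, so they also hold with exact square and cube roots instead. From a rough square root, $O(\log p)$ steps of Heron's iteration give relative error $2^{-p}$.

Some such operation is necessary. For the quadric $x_1^2=\gamma$ and large $\gamma$, a bounded number of field operations and comparisons returns a fixed rational function of $\gamma$, which cannot stay within a constant factor of $\sqrt\gamma$.

We translate $\x^0$ to the origin. If then $c=0$, the origin is the solution. Otherwise, replacing $\Psi$ by $-\Psi$ if needed, we assume from now on that
\[
\x^0=\bm 0,\qquad c>0 .
\]

\subsection{KKT conditions}

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\B$, and let $w_1,\dots,w_n$ be the squared coordinates of $\bm b$ in a corresponding orthonormal eigenbasis. Set
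\[
s=\max\{0,-\lambda_n\},\quad \HH=\B+s\I\succeq0,\quad g_j=\lambda_j+s,\quad w_0=\sum_{j:\,g_j=0}w_j .
\]
For $t>0$, the stationary point of the Lagrangian with multiplier $1/(s+t)$ is $\x(t)=-(\HH+t\I)^{-1}\bm b$. Substituting it in $\Psi$ gives
\begin{align}
\varphi(t)&:=\Psi(\x(t))=c-\sum_{j=1}^n w_j\frac{2t+g_j+s}{(t+g_j)^2},\label{eq:phi}\\
\varphi'(t)&=2(t+s)S(t),\qquad S(t):=\sum_{j=1}^n\frac{w_j}{(t+g_j)^3}.\label{eq:dphi}
\end{align}
Values at $t=0$ are understood as limits. If $w_0>0$, then $\varphi(0)=-\infty$. If $w_0=0$, then $\varphi(0)$ and $S(0)$ are finite, and $\x(0)$ is the solution of $\HH\x=-\bm b$ orthogonal to $\ker\HH$.

The next statement is essentially known~\cite{More,VAP}.

\begin{proposition}\label{prop:cases}
Exactly one of the following holds.
\begin{itemize}
\item[(i)] $\varphi(0)<0$. Then $\varphi$ has a unique root $t^*>0$, and $\x(t^*)$ is the only solution of~\eqref{eq:P}.
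\item[(ii)] $\varphi(0)\ge0$ and $s>0$. The solutions are the points $\x(0)+\bm z$ with $\bm z\in\ker\HH$ and $\norm{\bm z}^2=\varphi(0)/s$.
\item[(iii)] $\varphi(0)=0$ and $s=0$. The only solution is $\x(0)$.
\item[(iv)] $\varphi(0)>0$ and $s=0$. Then $\Q$ is empty.
\end{itemize}
\end{proposition}
\begin{proof}
Let $t>0$, or let $t=0$ if $w_0=0$. Completing the square gives, for all $\x$,
\begin{equation}\label{eq:square}
\begin{split}
\Psi(\x)+(s+t)\norm{\x}^2={}&\varphi(t)+(s+t)\norm{\x(t)}^2\\
&+(\x-\x(t))\T(\HH+t\I)(\x-\x(t)).
\end{split}
\end{equation}
In case (i) we have $\bm b\neq\bm0$, so $\varphi$ increases strictly to $c>0$. The claim follows from~\eqref{eq:square} with $t=t^*$.

In the other cases take $t=0$. If $s>0$, every $\x\in\Q$ satisfies $s\norm{\x}^2\ge\varphi(0)+s\norm{\x(0)}^2$, with equality exactly when $\x-\x(0)\in\ker\HH$. Moreover $\Psi(\x(0)+\bm z)=\varphi(0)-s\norm{\bm z}^2$ for $\bm z\in\ker\HH$. This proves (ii). If $s=0$, the minimum of $\Psi$ is $\varphi(0)$, and it is attained exactly on $\x(0)+\ker\HH$. This proves (iii) and (iv).
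\end{proof}

We call case (i) \emph{nondegenerate}, and assume it in the next two subsections.

\subsection{Newton's method}

Write $\Delta(t)=|t-t^*|/t^*$ and $\rho(t)=\varphi(t)/(t\varphi'(t))$, so that a Newton step is $t\mapsto t(1-\rho(t))$. We allow an error in $\rho$, for use in Section~\ref{sec:unknown}.

\begin{proposition}\label{prop:newton}
Let $0\le\delta\le1/64$ and $\Delta(t_0)\le1/16$. Let $t_{k+1}=t_k(1-\rho_k)$, where $|\rho_k-\rho(t_k)|\le\delta$. Then, for all $k$,
\[
\Delta(t_k)\le\max\{4\delta,\ 2^{-2^k}/8\},\qquad |\rho(t_k)|\le1 .
\]
In the eigenbasis, each coordinate of $\x(t_k)$ approximates that of $\x(t^*)$ with relative error at most $2\Delta(t_k)$.
\end{proposition}
\begin{proof}
By~\eqref{eq:dphi}, $t\varphi''(t)/\varphi'(t)$ equals $t/(t+s)$ minus three times a weighted mean of the numbers $t/(t+g_j)$. It therefore lies in $[-3,1]$. Let $\Delta=\Delta(t)\le1/16$. For $u$ between $t$ and $t^*$, integration gives
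\[
|\varphi'(u)/\varphi'(t)-1|\le(1-\Delta)^{-3}-1\le4\Delta .
\]
By the mean value theorem, $t\rho(t)=(t-t^*)\varphi'(u)/\varphi'(t)$ for such a $u$. Hence $|\rho(t)|\le1$, and the next iterate has relative error at most $4\Delta^2+2\delta\le\max\{8\Delta^2,4\delta\}$. The bound on $\Delta(t_k)$ follows by induction. Finally, the relative error of a nonzero coordinate is $|t-t^*|/(t+g_j)\le\Delta/(1-\Delta)$.
\end{proof}

\subsection{Starting point}

We first enclose the root.

\begin{proposition}\label{prop:bounds}
We have $0<t_{\min}\le t^*\le t_{\max}$, where
\[
t_{\max}=s+\frac{3\norm{\bm b}^2}{c},\qquad
t_{\min}=\begin{cases}2w_0/c&\text{if }w_0>0,\\[2pt]
\dfrac{|\varphi(0)|}{2(t_{\max}+s)S(0)}&\text{if }w_0=0.\end{cases}
\]
\end{proposition}
\begin{proof}
By~\eqref{eq:phi}, $\varphi(t)\ge c-3\norm{\bm b}^2/t$ when $t\ge s$, and $\varphi(t)\le c-2w_0/t$ for all $t>0$. If $w_0=0$, then $|\varphi(0)|=\int_0^{t^*}\varphi'\le2t^*(t_{\max}+s)S(0)$.
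\end{proof}

The ratio $t_{\max}/t_{\min}$ is unbounded, so bisection on this interval has no uniform cost. We use instead that $\varphi'$ is piecewise comparable to a monomial, and that the exponent $-1$ is never needed.

\begin{proposition}\label{prop:start}
Let $\mathcal G$ be a sorted list of $N\ge2$ positive numbers with $\min\mathcal G\le t^*\le\max\mathcal G$. Suppose that each nonzero number among $s,g_1,\dots,g_n$ is within a factor $2$ of an element of $\mathcal G$. Then a point $t_0$ with $\Delta(t_0)\le1/16$ can be found from $O(\log N)$ signs of $\varphi$, two values of $S$, two values of $|\rho|$, and $O(\log N)$ further operations. The four values are needed only within a factor $2$.
\end{proposition}
\begin{proof}
The symbol $\asymp$ denotes equality up to absolute constant factors. A binary search gives consecutive elements $a\le t^*\le a'$ of $\mathcal G$. Each $g\in\{s,g_1,\dots,g_n\}$ satisfies $g\le2a$ or $g\ge a'/2$. Accordingly, $t+g\asymp t$ or $t+g\asymp g$ throughout $[a,a']$.

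It follows that $S(t)\asymp\alpha t^{-3}+\beta$ on $[a,a']$, for some $\alpha,\beta\ge0$. In particular $\alpha=O(a^3S(a))$ and $\beta=O(S(a'))$. Since $S$ is nonincreasing and $t^3S(t)$ is nondecreasing, we get
\[
S(t)\asymp\max\{a^3S(a)t^{-3},\ S(a')\}\qquad(a\le t\le a').
\]
The two terms are equal at $a(S(a)/S(a'))^{1/3}\in[a,a']$. Compute this number within a constant factor, clip the result to $[a,a']$, and test the sign of $\varphi$ there. By~\eqref{eq:dphi}, this leaves an interval $[u,v]\ni t^*$ on which
\[
\varphi'(t)\asymp\gamma t^{k-1}\qquad\text{for some }\gamma>0,\ k\in\{-2,-1,1,2\}.
\]
If $k>0$, integration from $u$ to $t^*$ gives $|\rho(u)|\asymp(t^*/u)^k-1$. If $k<0$, integration from $t^*$ to $v$ gives $|\rho(v)|\asymp(t^*/v)^k-1$. Thus $t^*$ is within an absolute constant factor of one of
\[
u(1+|\rho(u)|),\quad u(1+|\rho(u)|)^{1/2},\quad v(1+|\rho(v)|)^{-1},\quad v(1+|\rho(v)|)^{-1/2}.
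\]
We compute these numbers within constant factors. A bounded number of sign tests then encloses $t^*$ in an interval whose endpoints have a bounded ratio, and a bounded number of bisections finishes the search.
\end{proof}

\subsection{Diagonal case}

These results settle the setting of~\cite{VAP}, in which $\B$ has already been diagonalized.

\begin{theorem}\label{thm:diag}
If $\B$ is diagonal, $O(n\log n+n\log p)$ operations suffice to detect that $\Q$ is empty, or to find $\hat\x$ such that $|\hat x_j-x_j^*|\le\eps|x_j^*-x_j^0|$ for all $j$, for some solution $\x^*$ of~\eqref{eq:P}. At most $\lceil\log_2p\rceil$ Newton steps on $\varphi$ are made.
\end{theorem}
\begin{proof}
The case in Proposition~\ref{prop:cases} is identified in $O(n)$ operations, and each value of $\varphi$, $S$ or $\rho$ costs $O(n)$. In case (i), sort the nonzero numbers among $s,g_1,\dots,g_n,t_{\min},t_{\max}$, and apply Propositions~\ref{prop:start} and~\ref{prop:newton} with $\delta=0$. In case (ii), choose $\bm z$ along a coordinate axis contained in $\ker\HH$, and compute its length by Heron's iteration. Cases (iii) and (iv) are immediate.
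\end{proof}

\section{Projection without diagonalization}\label{sec:unknown}

For a general $\B$, the number $s$ is unknown. Since $t^*/s$ and the positive ratios $g_j/s$ can be arbitrarily small, no fixed accuracy on $s$ is sufficient. We therefore regard each quantity of Section~\ref{sec:known} as the value at $s$ of a rational function, and evaluate that function without substituting an approximation of $s$.

\subsection{Algebraic tools}

The notation $\Ot$ hides powers of $\log n$. We use two standard facts.
\begin{itemize}
\item[(F1)] For every $\theta>\omega$, the characteristic polynomial of an $n\times n$ matrix $\bm M$, the vectors $\bm u,\bm M\bm u,\dots,\bm M^n\bm u$, and the solution of a nonsingular linear system can be computed in $O(n^\theta)$ operations \cite{KG}, \cite[Chapter~16]{BCS}.
\item[(F2)] For polynomials of degree at most $m$, a product, Euclidean division, gcd, modular inverse or shift $P(z)\mapsto P(z+t)$ costs $O(m\log^3m)$ operations~\cite{vzGG}. So does the conversion, in either direction, between a monic polynomial and the first $m$ power sums of its roots~\cite{BFSS}.
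\end{itemize}
As $\theta>\omega\ge2$ is arbitrary, both $\Ot(n^2)$ operations and $O(\log n)$ uses of (F1) fit within $O(n^\theta)$.

Let $\pi$ be the monic squarefree part of $z\det(\B+z\I)$. Its roots are the distinct numbers among $0,-\lambda_1,\dots,-\lambda_n$, and we write them as
\[
s=z_1>z_2>\dots>z_d,\qquad d\le n+1 .
\]
If $d=1$, then $\B=\bm0$ and Theorem~\ref{thm:diag} applies, so let $d\ge2$. If a rational function $f$ of degree $O(n)$ has no pole at any $z_i$, its \emph{trace} $\sum_if(z_i)$ costs $O(n\log^3n)$ operations. Indeed, one reduces $f$ modulo $\pi$ and pairs the coefficients with the power sums of the $z_i$.

\subsection{Scales of the spectrum}

\begin{proposition}\label{prop:sizes}
From the first $m$ power sums of unknown numbers $y_1\ge\dots\ge y_m\ge0$, one can compute each nonzero $\sqrt{y_k}$ within a factor $2\sqrt m$, in $O(m\log^3(2m))$ operations in total.
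\end{proposition}
\begin{proof}
By (F2), we obtain the elementary symmetric functions $\sigma_k$ of the $y_i$, with $\sigma_0=1$. We have $\sigma_k>0$ exactly when $y_k>0$. Removing the largest index from each $k$-element set of indices shows that $\sigma_k\le my_k\sigma_{k-1}$. Adding a missing index from $\{1,\dots,k\}$ to each $(k-1)$-element set shows that $y_k\sigma_{k-1}\le k\sigma_k$. A rough square root of $\sigma_k/\sigma_{k-1}$ is therefore a valid estimate.
\end{proof}

\begin{proposition}\label{prop:scales}
In $\Ot(n^2)$ operations, one can compute a set $\mathcal R$ of $O(n\log^2n)$ positive numbers such that every difference $z_i-z_j$ with $i<j$ lies in $[2r/3,4r/3]$ for some $r\in\mathcal R$.
\end{proposition}
\begin{proof}
Let $m=d(d-1)/2$. As in~\cite{BFSS}, the first $m$ power sums of the numbers $(z_i-z_j)^2$, $i<j$, are read from the product of series
\[
\sum_{i,j}e^{(z_i-z_j)X}=\Big(\sum_ie^{z_iX}\Big)\Big(\sum_je^{-z_jX}\Big),
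\]
truncated after degree $2m$. Proposition~\ref{prop:sizes} then estimates every difference within a factor $2d$.

Each difference is within a factor $d$ of one of the $d-1$ consecutive gaps $z_{k-1}-z_k$, namely the largest one that it spans. So every estimate is within a factor $2d^2$ of a consecutive gap. Scan the estimates in increasing order, keeping the first and then each one that is at least twice the last one kept. This keeps $O(d\log d)$ numbers, and every difference is within a factor $4d$ of one of them. Let $\mathcal R$ consist of their products with $2^k$, for all integers $|k|\le\log_2(8d)$.
\end{proof}

\subsection{Isolating the extreme eigenvalue}

The root $s$ is the only one from which a step to the right never lands near another root. We turn this property into a filter.

\begin{proposition}\label{prop:filter}
Let $0<\delta_0\le1/12$. A polynomial $h$ of degree less than $d$ with
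\[
|h(s)-1|+\sum_{i=2}^d|h(z_i)|\le\delta_0
\]
can be computed in $\Ot(n^2)+O(n\log^3n\,\log\log(n/\delta_0))$ operations.
\end{proposition}
\begin{proof}
Let $\eta=1/(8d|\mathcal R|)$, and let $L=O(\log n)$ be the least even integer with $3^L\ge8/\eta$. Differentiating $\pi'/\pi$ a total of $L-1$ times gives, up to a known factor,
\[
U(z)=\sum_{j=1}^d\frac1{(z-z_j)^L}=\frac{V(z)}{\pi(z)^L}.
\]
The polynomial $V=\sum_j\prod_{i\ne j}(z-z_i)^L$ is positive on $\R$. Hence, for $r\in\mathcal R$, the function
\[
f_r(z)=\frac1{1+\eta r^LU(z+r)}=\frac{\pi(z+r)^L}{\pi(z+r)^L+\eta r^LV(z+r)}
\]
has a denominator without real zeros, and maps $\R$ into $[0,1]$.

The point $s+r$ is at distance at least $r$ from every root. Thus $r^LU(s+r)\le d$ and $f_r(s)\ge1-\eta d$ for all $r$. For $i\ge2$, Proposition~\ref{prop:scales} provides an $r$ with $|z_i+r-z_{i-1}|\le r/3$, and then $f_r(z_i)\le1/(\eta3^L)\le1/8$. Consequently $h_0=\prod_{r\in\mathcal R}f_r\bmod\pi$ satisfies
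\[
h_0(s)\in[7/8,1],\qquad h_0(z_i)\in[0,1/8]\quad(i\ge2).
\]
Each of the $\Ot(n)$ factors costs $\Ot(n)$ operations.

Now iterate $h_{k+1}=3h_k^2-2h_k^3\bmod\pi$. The map $y\mapsto3y^2-2y^3$ preserves $[0,1]$, commutes with $y\mapsto1-y$, and is at most $3y^2$ on $[0,1]$. After $k$ steps, each of the $d$ errors is therefore at most $(3/8)^{2^k}$.
\end{proof}

\subsection{Evaluation at the extreme eigenvalue}

The trace of $hF$ need not be close to $F(s)$, because $F$ may be arbitrarily large at another root. We therefore apply the filter only to bounded functions of $F$.

\begin{proposition}\label{prop:eval}
Let $0<\delta\le1/2$, and let $h$ be given by Proposition~\ref{prop:filter} with $\delta_0=\delta/(144nd^2)$. Let $F$ be a rational function of degree $O(n)$ with no pole at $s$.
\begin{itemize}
\item[(a)] If $|F(s)|\le1$, then $F(s)$ is computed with absolute error at most $\delta$ in $O(n\log^3n)$ operations.
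\item[(b)] In all cases, $F(s)$ is computed with error at most $\delta|F(s)|$ in $\Ot(n^2)$ operations. In particular, its sign in $\{-1,0,1\}$ is found exactly.
\item[(c)] If $\bm F$ is a vector of $n$ such functions with a common denominator of degree $O(n)$, then $\bm F(s)$ is computed with error at most $\delta\norm{\bm F(s)}$ in $\Ot(n^2)$ operations.
\end{itemize}
\end{proposition}
\begin{proof}
Write $F=P/D$ in lowest terms, and put $y=F(s)$. The functions
\[
f_0=\frac{D^2}{P^2+D^2},\qquad f_1=\frac{PD}{P^2+D^2}
\]
have no real pole and are bounded by $1$ in modulus on $\R$. Hence the trace $\alpha_k$ of $hf_k$ satisfies $|\alpha_k-f_k(s)|\le\delta_0$. The \emph{basic step} returns $\alpha_1/\alpha_0$ if $\alpha_0\ge1/3$, and fails otherwise. Since $f_0(s)=1/(1+y^2)$, it does not fail when $|y|\le1$. Whenever it does not fail, $f_0(s)\ge1/4$, so $|y|\le2$. Using $f_1(s)=yf_0(s)$, we then get
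\[
|\alpha_1/\alpha_0-y|\le3(1+|y|)\delta_0\le9\delta_0=\frac{\delta}{16nd^2}.
\]
This proves (a).

For (b), work modulo $\pi/\gcd(\pi,D)$, which still has $s$ as a root. At most $d$ multiplications and traces give the power sums of the values of $F^2$ at its roots. Apply Proposition~\ref{prop:sizes} and multiply the estimates by $2d$. This gives at most $d$ positive numbers $r$. If $y\ne0$, one of them satisfies $1/(4d^2)\le|y|/r\le1$.

Run the basic step on each $F/r$. If some run returns a value $\xi$ with $|\xi|\ge1/(8d^2)$, output $r\xi$. Otherwise output $0$. When $y=0$, no value reaches the threshold. When $y\ne0$, at least one does. Any value that reaches it has $|y|/r\ge1/(16d^2)$, so the output has relative error at most $\delta$.

For (c), apply (b) to $\bm F\T\bm F$. If the result is $0$, output $\bm0$. Otherwise a rough square root gives a number $r$ with $\norm{\bm F(s)}\le r\le16\norm{\bm F(s)}$. Apply the basic step to each coordinate of $\bm F/r$ and multiply by $r$. The error is at most $9\delta_0r\sqrt n\le\delta\norm{\bm F(s)}$.
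\end{proof}

We now express the quantities of Section~\ref{sec:known} in this form. Since $\B$ is diagonalizable, $\pi(z)(\B+z\I)^{-1}\bm u$ is a polynomial vector for every $\bm u$. It is the polynomial part of $\pi(z)\sum_{k<d}(-\B)^k\bm u\,z^{-k-1}$, so it costs $O(n^\theta)$ operations. We can thus compute
\[
\bm X(z)=-(\B+z\I)^{-1}\bm b,\qquad M=-\bm b\T\bm X,\qquad \Phi=c-M+zM',
\]
and expansion in the eigenbasis gives
\begin{equation}\label{eq:values}
\begin{aligned}
\x(t)&=\bm X(s+t),&\qquad \varphi(t)&=\Phi(s+t),\\
S(t)&=\tfrac12M''(s+t),& w_0&=(\pi M/\pi')(s).
\end{aligned}
\end{equation}
After a shift, Proposition~\ref{prop:eval} applies to $\x(t)$, $\varphi(t)$ and $S(t)$ for any given $t>0$, and to $\rho(t)$ in the nondegenerate case. If $w_0=0$, then $\bm X$ has no pole at $s$, so it also applies to $\x(0)$, $\varphi(0)$ and $S(0)$. In particular, the signs of $s$, $w_0$ and $\varphi(0)$ tell us exactly which case of Proposition~\ref{prop:cases} holds. From here on, $\delta=\eps/100$.

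\subsection{Nondegenerate case}

\begin{proposition}\label{prop:nondeg}
In case (i), given $h$, an $\eps$-projection is computed in $O(n^\theta+n\log^3n\,\log p)$ operations.
\end{proposition}
\begin{proof}
By~\eqref{eq:values}, $t_{\min}$ and $t_{\max}$ are values at $s$ of known rational functions of degree $O(n)$. Let $\hat t_{\min}$ and $\hat t_{\max}$ be their estimates from Proposition~\ref{prop:eval}(b). Each nonzero number among $s,g_1,\dots,g_n$ is a difference of two roots of $\pi$. Hence Proposition~\ref{prop:start} applies to $\mathcal G=\mathcal R\cup\{\hat t_{\min}/2,\,2\hat t_{\max}\}$. It gives $t_0$ after $O(\log n)$ uses of Proposition~\ref{prop:eval}(b).

Next, make $\lceil\log_2p\rceil+1$ Newton steps. Since $|\rho(t_k)|\le1$, each of them needs only a shift and Proposition~\ref{prop:eval}(a). By Proposition~\ref{prop:newton}, the last iterate $t$ satisfies $\Delta(t)\le4\delta$ and $\norm{\x(t)-\x^*}\le8\delta\norm{\x^*}$. Evaluating $\x(t)$ by Proposition~\ref{prop:eval}(c) adds an error of at most $2\delta\norm{\x^*}$.
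\end{proof}

\subsection{Degenerate cases}

\begin{proposition}\label{prop:kernel}
If $s>0$, given $h$, one can compute in $O(n^\theta)$ operations a polynomial vector $\bm v(z)$ of degree less than $d$ with $\bm0\ne\bm v(s)\in\ker\HH$.
\end{proposition}
\begin{proof}
Let $\bm J_i$ be the orthogonal projector onto the first $i$ coordinates. As $\HH\succeq0$, we have $\ker(\HH+\bm J_i)=\ker\HH\cap\ker\bm J_i$. These kernels decrease from $\ker\HH\ne\{\bm0\}$ at $i=0$ to $\{\bm0\}$ at $i=n$. Proposition~\ref{prop:eval}(b), applied to $\det(\B+\bm J_i+z\I)$, decides whether the $i$-th kernel is trivial. A binary search finds the first $i$ for which it is.

Some vector of $\ker\HH$ then has a nonzero $i$-th coordinate. So $\bm E\bm e_i\ne\bm0$, where $\bm E$ is the orthogonal projector onto $\ker\HH$. Take $\bm v(z)=\pi(z)(\B+z\I)^{-1}\bm e_i$, for which $\bm v(s)=\pi'(s)\bm E\bm e_i$.
\end{proof}

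\begin{proposition}\label{prop:deg}
In cases (ii) and (iii), given $h$, an $\eps$-projection is computed in $O(n^\theta+\log p)$ operations.
\end{proposition}
\begin{proof}
In case (iii), evaluate $\x(0)$ by Proposition~\ref{prop:eval}(c). In case (ii), a solution is
\[
\x^*=\x(0)+\sqrt\gamma\,\bm v(s),\qquad\gamma=\frac{\varphi(0)}{s\norm{\bm v(s)}^2}.
\]
Proposition~\ref{prop:eval} gives $\x(0)$, $\bm v(s)$ and $\gamma$ with relative error $\delta$. Heron's iteration then gives $\sqrt\gamma$ with relative error $2\delta$. The two summands of $\x^*$ are orthogonal, so each has norm at most $\norm{\x^*}$. The total error is at most $5\delta\norm{\x^*}$.
\end{proof}

\subsection{Quasi-projection onto the quadric}

To make the output exactly feasible, we intersect $\Q$ with a line, as do the quasi-projections of~\cite{VAP}. Here the line is chosen so that a nearby intersection always exists.

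\begin{proposition}\label{prop:quasi}
If $\Q\ne\emptyset$, a point of $\Q$ of norm at most $3\norm{\x^*}$ can be computed with $O(n^\theta)$ operations and one exact square root.
\end{proposition}
\begin{proof}
If $\B=\bm0$, then $\x^*=-c\,\bm b/(2\norm{\bm b}^2)$. Otherwise use the preceding constructions with $\eps=1/4$, and let $\hat s$ estimate $s$ with relative error $\delta=1/400$. In case (iii), $\x^*=\bm X(0)$ is computed exactly after cancelling common factors. In the remaining cases, note that for a known number $\nu=s+t>s$, one linear system gives $\x(t)$ and $\varphi(t)$ exactly.

If $s>0$, take first $\nu=4\hat s/3$, so that $s/4\le t\le s/2$. Suppose that $\varphi(t)\ge0$. Identity~\eqref{eq:square} at $\x^*$ then gives $\norm{\x(t)}\le\norm{\x^*}$ and $\varphi(t)\le\frac32s\norm{\x^*}^2$. Let $\hat{\bm v}$ estimate the vector $\bm v(s)$ of Proposition~\ref{prop:kernel} with relative error $\delta$, and let $\bm y=(\B+\nu\I)^{-1}\hat{\bm v}$. We have $\norm{\bm y}\ge\norm{\bm E\hat{\bm v}}/t\ge\norm{\hat{\bm v}}/(2t)$, and so
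\[
\bm y\T\B\bm y=\bm y\T\hat{\bm v}-\nu\norm{\bm y}^2\le(2t-\nu)\norm{\bm y}^2\le-\tfrac s2\norm{\bm y}^2 .
\]
The quadratic $\alpha\mapsto\Psi(\x(t)+\alpha\bm y)$ thus has real roots, whose product is at most $3\norm{\x^*}^2/\norm{\bm y}^2$ in modulus. The root of smaller modulus gives a point of $\Q$ of norm at most $(1+\sqrt3)\norm{\x^*}$.

If instead $s=0$ or $\varphi(t)<0$, we are in case (i) with $t^*>s/4$. Take $\nu=\hat s+3t_0/4$, where $t_0$ is the starting point found in Proposition~\ref{prop:nondeg}. Now $t=\nu-s\in[t^*/2,t^*]$, so $\varphi(t)\le0$ and $\norm{\x(t)}\le2\norm{\x^*}$. Since $\Psi(\bm0)>0$, the segment from $\bm0$ to $\x(t)$ meets $\Q$. An intersection is found by solving one equation of degree at most two.
\end{proof}

\subsection{Putting the pieces together}

The procedure is summarized in Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{$\eps$-projection onto an arbitrary quadric}\label{alg:main}
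\begin{algorithmic}
\REQUIRE $\B\ne\bm0$, $\bm b$, $c>0$ and $\eps=2^{-p}$, with $\x^0=\bm0$
\STATE compute $\pi$, $\bm X$, $M$ and $\Phi$
\STATE compute the scales $\mathcal R$ and the filter $h$ \COMMENT{Propositions~\ref{prop:scales} and~\ref{prop:filter}}
\STATE find the signs of $s$, $w_0$ and $\varphi(0)$ \COMMENT{Proposition~\ref{prop:eval}}
\IF{$\varphi(0)<0$}
\STATE $t\gets$ the starting point of Proposition~\ref{prop:start}
\STATE make $\lceil\log_2p\rceil+1$ inexact Newton steps on $t$
\RETURN the estimate of $\x(t)$ \COMMENT{Proposition~\ref{prop:nondeg}}
\ELSIF{$s>0$ or $\varphi(0)=0$}
\RETURN the point of Proposition~\ref{prop:deg}
\ELSE
\RETURN ``$\Q$ is empty''
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $\theta>\omega$. For all real data $\B=\B\T$, $\bm b$, $c$, $\x^0$ and every $\eps=2^{-p}\le1/4$, a deterministic algorithm detects that $\Q$ is empty or returns an $\eps$-projection in
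\[
O\big(n^\theta+n\log^3n\,\log\log(1/\eps)\big)
\]
operations. The implied constant depends only on $\theta$. If one exact square root is allowed, the returned point can moreover be taken on $\Q$.
\end{theorem}
\begin{proof}
Normalize the problem as in Section~\ref{sub:model}, and use Theorem~\ref{thm:diag} if $\B=\bm0$. Otherwise run Algorithm~\ref{alg:main}. The filter fits within the bound, since $\log\log(n/\delta_0)=O(\log p+\log n)$. The case of Proposition~\ref{prop:cases} is identified exactly, and Propositions~\ref{prop:nondeg} and~\ref{prop:deg} give the first claim.

For the second claim, compute an $(\eps/4)$-projection $\tilde\x$, with associated solution $\x^*$. Apply Proposition~\ref{prop:quasi} with $\tilde\x$ as the point to be projected. It returns $\hat\x\in\Q$ with $\norm{\hat\x-\tilde\x}\le3\norm{\x^*-\tilde\x}$. Hence $\norm{\hat\x-\x^*}\le4\norm{\tilde\x-\x^*}\le\eps\norm{\x^*-\x^0}$.
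\end{proof}

The term $n^\theta$ comes only from (F1), whose tasks cost $O(n^2)$ for tridiagonal matrices. With exact square roots, a splitting method can therefore tridiagonalize $\B$ once, and then pay $\Ot(n^2+n\log p)$ operations per projection.

The theorem also contains an eigenvector computation. If $\A$ is symmetric and $\gamma\I\succ\A$, the projections of the origin onto $\x\T(\gamma\I-\A)\x=1$ are eigenvectors for the smallest eigenvalue of $\A$. A vector within angle $\arcsin\eps$ of that eigenspace is thus obtained at the cost stated in the theorem, whatever the spectral gap.

\section{Lower bounds}\label{sec:lower}

This section shows that neither the exponent of $n$ at fixed accuracy, nor the order in $\eps$ at fixed dimension, can be improved.

\subsection{Dependence on the dimension}

The \emph{border multiplicative complexity} of a polynomial $f$ is the least number of nonscalar multiplications in a division-free program, with scalars in $\mathbb Q(\eta)$, that computes $f+O(\eta)$. Andrews~\cite{And} proves the following in characteristic zero. Every nonzero polynomial in the ideal generated by the $m\times m$ minors of a matrix of indeterminates has border multiplicative complexity $\Omega(\underline R(m/4))$, where $\underline R(q)$ is the border rank of $q\times q$ matrix multiplication. Recall that $\underline R(q)\ge q^\omega$~\cite[Chapter~15]{BCS}.

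\begin{proposition}\label{prop:lown}
In the model of Section~\ref{sub:model}, with rough roots, any deterministic algorithm that returns a $\frac14$-projection of the origin onto every ellipsoid of $\R^n$ centred at the origin needs $\Omega(n^\omega)$ operations in the worst case.
\end{proposition}
\begin{proof}
Let $n\ge9$, and let $m$ be the largest multiple of $4$ with $2m<n$. For a symmetric matrix $\A\prec\I$ of order $2m$, consider the ellipsoid
\[
\bm u\T(\I-\A)\bm u+\norm{\bm y}^2=1,\qquad(\bm u,\bm y)\in\R^{2m}\times\R^{n-2m}.
\]
If $\A\succ0$, the projections have $\bm u=\bm0$ and $\norm{\bm y}=1$, so the output satisfies $\norm{\hat{\bm y}}\ge3/4$. If $\A$ has a negative eigenvalue, they have $\bm y=\bm0$ and norm less than $1$, so $\norm{\hat{\bm y}}\le1/4$. The output is therefore discontinuous at every singular $\A\succeq0$.

Let $\A_0=\bm C\bm C\T$, where $\bm C\in\R^{2m\times(2m-1)}$ has small entries that are algebraically independent over $\mathbb Q$. A polynomial over $\mathbb Q$ that vanishes at $\A_0$ vanishes at all complex matrices of this form, which are all the singular symmetric ones. It is then divisible by the irreducible polynomial $\det\A$.

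Suppose that the algorithm makes $T$ operations on $\A_0$. Freeze the results of the rough roots, which are rational numbers. Every intermediate value becomes a rational function of $\A$ over $\mathbb Q$, defined at $\A_0$. The \emph{test functions} are the differences of compared values, together with $f-2^{kj}$ for each rough root of order $k$ with argument $f$ and result $2^j$. If every test function were identically zero or nonzero at $\A_0$, all inputs near $\A_0$ would follow the same computation, and the output would be continuous there. So some nonzero test function vanishes at $\A_0$. By carrying numerators and denominators separately, we compute with $O(T)$ multiplications a nonzero polynomial $F$ that vanishes at $\A_0$. Thus $F=G\det\A$ with $G\neq0$.

Substitute
\[
\A=\begin{pmatrix}\eta\bm W&\bm Z\\ \bm Z\T&\eta\bm Y\end{pmatrix},
\]
with $m\times m$ blocks and $\bm W,\bm Y$ symmetric. The lowest nonzero coefficient of $F$ in $\eta$ is $(\det\bm Z)^2G_0(\bm W,\bm Y,\bm Z)$, for some $G_0\ne0$. Fix rational $\bm W$ and $\bm Y$ for which $G_0$ remains nonzero. Division by the appropriate power of $\eta$ shows that a nonzero multiple of $\det\bm Z$ has border multiplicative complexity $O(T)$. By Andrews' theorem, $T=\Omega(n^\omega)$.
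\end{proof}

\subsection{Dependence on the accuracy}

\begin{proposition}\label{prop:lowp}
Computing a $2^{-p}$-projection of the origin onto the quadric
\[
x_1^2-x_2^2+2(x_1+x_2+x_3+x_4)+8=0
\]
requires $\Omega(\log p)$ operations. This remains true if rough roots are replaced by exact square and cube roots.
\end{proposition}
\begin{proof}
Here $s=w_0=1$, so case (i) holds, and $\Phi(z)=8-4/z-4z^3/(z^2-1)^2$. The number $\mu=1/(s+t^*)=-x_3^*$ therefore satisfies
\[
\mu^5-2\mu^4-2\mu^3+4\mu^2+2\mu-2=0 .
\]
By Eisenstein's criterion, it has degree $5$ over $\mathbb Q$. The numbers produced by $T$ operations lie in a field of degree $2^i3^j\le3^T$, so $\hat x_3\ne x_3^*$.

The largest absolute logarithmic height among the inputs and constants is $O(\log p)$. Each operation at most doubles the largest height and adds a constant. (In the model with rough roots, this uses that all numbers are rational.) Liouville's inequality states that a nonzero algebraic number of degree $D$ and height $H$ has modulus at least $e^{-DH}$~\cite[\S1.5]{BG}. It gives $|\hat x_3-x_3^*|\ge\exp(-O(6^T\log p))$. Hence $p=O(6^T\log p)$.
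\end{proof}

\section{Conclusion}

In exact arithmetic, the projection onto any quadric can be approximated at a cost that depends only on the dimension and the accuracy. The exponent of the dimension is that of matrix multiplication, and each doubling of the number of correct digits costs a nearly linear number of operations. Neither the assumptions of~\cite{VAP} on the quadric nor the eigendecomposition are needed.

These bounds count operations on real numbers. They say nothing about bit lengths or rounding errors, and the algorithm of Section~\ref{sec:unknown} is not proposed for floating-point use as it stands. Two questions remain open. The first is whether Proposition~\ref{prop:lown} holds when arbitrarily many exact roots are allowed. The second is whether the coefficient of $\log\log(1/\eps)$ must grow with $n$.

\end{document}
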